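\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hatf}{\hat f}
\newcommand{\barI}{\bar I}
\newcommand{\barJ}{\bar J}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SURF}{\mathrm{SURF}}
\newcommand{\TURF}{\mathrm{TURF}}
\newcommand{\ADLS}{\mathrm{ADLS}}
\newcommand{\COMP}{\mathrm{COMP}}
\newcommand{\SPLIT}{\mathrm{SPLIT}}

\title{SPLIT: A Short Proof of the SURF\\ Distribution Learning Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
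A density estimator is most useful when it is fast and adapts to unknown local structure. The main theorem of Hao, Jain, Orlitsky, and Ravindrakumar on their algorithm $\SURF$ promises both: in near-linear time, and for degrees $d\le8$, it competes in $\ell_1$ distance with piecewise polynomials on all sample-defined partitions at once, with a factor that can be made smaller than $3$. We prove this guarantee after replacing $\SURF$'s bottom-up merging by a top-down rule, $\SPLIT$. The proof is short, with two direct inductions at its core. It needs no numerical optimization, and gives smaller constants and a smaller running time. A change of algorithm is unavoidable: we also show that the original merging rule does not satisfy the stated bound.
\end{abstract}

\section{Introduction}
\subsection{Background}

Let $f$ be an unknown density on $\RR$, and let $X^{n-1}\ed X_1,\ldots,X_{n-1}$ be independent samples from it. We seek an estimate $\hatf$ with a small $\ell_1$ error $\|\hatf-f\|_1$. No estimator achieves this uniformly over all densities, so the error is compared with the distance from $f$ to a structured class~\cite{dev}. Write $\cP_d$ for the polynomials of degree at most $d$, $\cP_{t,d}$ for their $t$-piece counterparts, and
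\[
\OPT_{\cP_{t,d}}(f)\ed\inf_{g\in\cP_{t,d}}\|g-f\|_1 .
\]
These classes approximate log-concave, unimodal, and many other densities well~\cite{chan14}, and can be learned in near-linear time~\cite{adls}.

Hao, Jain, Orlitsky, and Ravindrakumar~\cite{surf} formulated a finer, local guarantee. Let $\Delta$ be the set of partitions of $\RR$ into intervals whose finite endpoints are samples. For such an interval $I$, let $q_I$ be its empirical probability, defined in Section~\ref{sec:int}, and let $\|\cdot\|_I$ be the $\ell_1$ norm on $I$. Their main result, \cite[Theorem~2]{surf}, takes $n\ge128$ a power of $2$, $d\le8$, and $\alpha>2$. It states that in $\cO(n\log^2n)$ time $\SURF$ finds an $\hatf$ that, with probability at least $1-\delta$, satisfies
\begin{equation}\label{eq:main}
\|\hatf-f\|_1\le\min_{\barI\in\Delta}\sum_{I\in\barI}
\left(\frac{(r+1)\alpha}{\alpha-2}\inf_{h\in\cP_d}\|h-f\|_I
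+C\,r\sqrt{\frac{(d+1)q_I\log(n/\delta)}{n}}\right)
\end{equation}
with
\[
r=r_d,\qquad C=C_\alpha\ed\frac{\sqrt5\,(\alpha\sqrt2+\sqrt2-1)}{(\sqrt2-1)^2}.
\]
Here $r_d$ is the interpolation constant in~\eqref{eq:rd} below. It equals $1$ for $d=0$, and its tabulated values increase from $1.25$ at $d=1$ to $1.999$ at $d=8$. The argument in~\cite{surf} has two long parts, and each suggests a question.
\begin{itemize}
\item \textbf{Q1:} The merging analysis divides the output intervals into three classes and retraces the algorithm's history for two of them. Can a direct induction replace it?
\item \textbf{Q2:} The values of $r_d$ come from roots of polynomials of degrees $14$ and $69$, and from numerical searches. Can equally good factors be derived by hand?
\end{itemize}
We answer both positively. Section~\ref{sec:int} introduces a tree of intervals, Section~\ref{sec:fit} fits an estimate on each of them, and Section~\ref{sec:split} selects among these estimates. Section~\ref{sec:comp} compares the argument with the original one. All proofs appear in the appendix.

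\subsection{Relation to Prior Work}

The closest work is~\cite{surf}. We take three ideas from it: a binary hierarchy of statistically equivalent blocks~\cite{tukey}, interpolation of empirical masses, and the divide-and-conquer statistic $\COMP$, which also resembles the bias proxy of Goldenshluger and Lepski~\cite{gl}. None of its lemmas is assumed.

The same authors later introduced $\TURF$~\cite{turf}, which attains factors arbitrarily close to the optimal $2$, and hence better than ours for $d\ge1$. It builds on the $\ADLS$ algorithm~\cite{adls} and adapts to $t$ by a separate cross-validation step. Its bound depends on the number of pieces and not on their probabilities. It therefore does not yield~\eqref{eq:main}, where $\sum_I\sqrt{q_I}$ can be far smaller than $\sqrt t$. Lemma~\ref{lem:rule} borrows $\TURF$'s idea of correcting a polynomial fit by a histogram of its residual. A recent analogue of~\cite{adls} for the Hellinger distance appears in~\cite{cl}.

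Our stopping rule is a weighted form of thresholding the modified errors used in near-best tree approximation. That method is due to Binev and DeVore~\cite{bd}; the version that sums reciprocal errors over ancestors can be found in~\cite{binev,bfv}. We weight each node by its statistical cost, and use an estimated bias in place of a known error.

\subsection{Main Results}

Logarithms are natural. As in the running-time analysis of~\cite{surf}, operations on polynomials of a fixed degree, including computing their $\ell_1$ distance, count as constant time.

\begin{Theorem}\label{thm:main}
Fix $d\ge0$, and let $r=r_d$ or, if $d\ge1$, optionally $r=5/4$. Let $n\ge128$ be a power of $2$, $\alpha>2$, and $0<\delta<1$. Given $X^{n-1}\sim f$, $\SPLIT$ takes $\cO(n\log n)$ time and outputs a piecewise degree-$d$ polynomial $\hatf$ that, with probability at least $1-\delta$, satisfies~\eqref{eq:main} with $C=14(\alpha+1)$.
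\end{Theorem}

For every $\alpha>2$,
\[
C_\alpha>18.4\,\alpha+5.3>14(\alpha+1).
\]
Hence the choice $r=r_d$ gives the entire guarantee of~\cite[Theorem~2]{surf}. The choice $r=5/4$ matches or improves every tabulated value for $d\ge1$, so those values need not be verified. Adaptation to an unknown number of pieces follows.

\begin{Corollary}\label{cor:main}
With $\delta=1/n$,
\[
\mathbb{E}\|\hatf-f\|_1\le\min_{t\ge1}\left(\frac{(r+1)\alpha}{\alpha-2}\,\OPT_{\cP_{t,d}}(f)
+\cO\Big(\alpha r\sqrt{\frac{t(d+1)\log n}{n}}\Big)\right).
\]
\end{Corollary}

We stress that Theorem~\ref{thm:main} concerns a modified algorithm. Read as a statement about the original merging rule, the theorem of~\cite{surf} is false.

\begin{Proposition}\label{prop:false}
Let $d=0$, and fix $\alpha>2$ and $0<\delta<1$. For $n=2^{12K}$, $K\to\infty$, there are densities on $[0,1]$ for which, with probability $1-o(1)$, the error of $\SURF$ exceeds the right side of~\eqref{eq:main}, with $r=1$ and $C=C_\alpha$, by a factor tending to infinity.
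\end{Proposition}

The proposition only explains why we change the rule. The proof of Theorem~\ref{thm:main} does not use it.

\section{Intervals and Partitions}\label{sec:int}

Let $X_{(1)}<\cdots<X_{(n-1)}$ be the sorted samples, $X_{(0)}=-\infty$, and $X_{(n)}=\infty$. For $0\le a<b\le n$, let $I_{a,b}\ed[X_{(a)},X_{(b)})\cap\RR$. The empirical probability of $I=I_{a,b}$ is $q_I\ed(b-a)/n$. For any function $g$ and interval $J$, write $g(J)\ed\int_Jg$. Put
\[
L\ed\log(n/\delta)\ge7\log2,\qquad \eps\ed2\sqrt{L/n}.
\]

Call $I_{a,b}$ \emph{dyadic} if $b-a$ is a power of $2$ that divides $a$. We grow a tree of dyadic intervals from the root $I_{0,n}=\RR$. A node $I=I_{a,b}$ is a \emph{leaf} if $q_I\le\eps^2$. Otherwise it is \emph{internal}, and its children $I_1,I_2$ are obtained by cutting it at $X_{((a+b)/2)}$. The index pairs of the nodes do not depend on the samples. Since $n\eps^2>16$, internal nodes have $nq_I\ge32$, and the tree has fewer than $n/8$ nodes.

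Fix a partition of $[-1,1]$ into $k\le27d+6$ intervals $J_1,\ldots,J_k$, called \emph{cells}. An affine map carries them to cells of any bounded internal node $I$, which we denote by the same symbols. Let $\hat p_j$ be the fraction of the $nq_I-1$ samples interior to $I$ that lie in $J_j$.

\begin{Lemma}\label{lem:conc}
The following event $\cQ$ has probability at least $1-\delta$: every leaf $I$ satisfies $f(I)\le2\eps\sqrt{q_I}$, and every bounded internal node $I$ satisfies
\[
\sum_{j=1}^k|q_I\hat p_j-f(J_j)|\le2\eps\sqrt{(d+1)q_I}.
\]
\end{Lemma}

A \emph{tree partition} of a node is a partition of it into nodes. The next lemma shows that it suffices to compete with tree partitions.

\begin{Lemma}\label{lem:tree}
For every $\barI\in\Delta$ there is a tree partition $\barJ$ of $\RR$ such that each internal node in $\barJ$ lies within an interval of $\barI$, and
\[
\sum_{J\in\barJ}\sqrt{q_J}\le(2+\sqrt2)\sum_{I\in\barI}\sqrt{q_I}.
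\]
\end{Lemma}

\section{The Fitting Routine}\label{sec:fit}

A \emph{fitting rule of ratio} $r\ge1$ maps cell masses $y\in\RR^k$ to a piecewise degree-$d$ polynomial $A(y)$ on $[-1,1]$ so that
\begin{equation}\label{eq:rule}
\|A(y)-h\|_1\le r\sum_{j=1}^k|y_j-h(J_j)|\qquad\text{for all }h\in\cP_d.
\end{equation}
Rescaling in a way that preserves masses gives the same inequality on any bounded interval.

The rule used by $\SURF$ is interpolation on $k=d+1$ cells. A polynomial in $\cP_d$ that integrates to zero on every cell has $d+1$ roots and so vanishes. Hence a unique $A(y)\in\cP_d$ has cell masses $y$. The constant $r_d$ is defined in~\cite{surf} as
\begin{equation}\label{eq:rd}
r_d\ed\sup_{h\in\cP_d\setminus\{0\}}\frac{\|h\|_1}{\sum_j|h(J_j)|}
\end{equation}
for the cells chosen there; any other choice serves us equally well. Applying this definition to $A(y)-h$ gives~\eqref{eq:rule} with $r=r_d$. With more cells, a single ratio works for all degrees.

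\begin{Lemma}\label{lem:rule}
For each fixed $d\ge1$ there is a constant-time fitting rule of ratio $5/4$ with $k=15(d+1)\le27d+6$ cells.
\end{Lemma}

Fix either rule. On a bounded internal node $I$, let $\hatf_I$ be its output for the masses $y_j=q_I\hat p_j$. On leaves and unbounded nodes, let $\hatf_I=0$. Define the \emph{bias} and \emph{deviation} of a node by
\[
\beta(I)\ed\begin{cases}(r+1)\inf_{h\in\cP_d}\|h-f\|_I,&I\text{ internal},\\0,&I\text{ a leaf},\end{cases}
\qquad v(I)\ed2r\eps\sqrt{(d+1)q_I}.
\]

\begin{Lemma}\label{lem:local}
Under $\cQ$, every node $I$ satisfies $\|\hatf_I-f\|_I\le\beta(I)+v(I)$.
\end{Lemma}

\section{The Compare and Split Routines}\label{sec:split}

Splitting a node cannot increase its bias, but it increases the deviation by a known \emph{cost} $c(I)$:
\begin{equation}\label{eq:add}
\beta(I_1)+\beta(I_2)\le\beta(I),\qquad c(I)\ed v(I_1)+v(I_2)-v(I)>0.
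\end{equation}
For a tree partition $\barJ$ of $I$, let $\beta(\barJ)$ and $v(\barJ)$ be the sums of $\beta$ and $v$ over its members. By~\eqref{eq:add}, $\beta(\barJ)\le\beta(I)$ and $v(\barJ)\ge v(I)$. This section uses nothing beyond~\eqref{eq:add} and Lemma~\ref{lem:local}.

\subsection{The $\COMP$ Routine}

For each node $I$, $\COMP$ evaluates
\[
\mu(I)\ed\max_{\barJ}\sum_{J\in\barJ}\big(\|\hatf_J-\hatf_I\|_J-2v(J)\big),
\]
where $\barJ$ ranges over all tree partitions of $I$. One upward pass through the subtree of $I$ suffices, since the best value at a node is the larger of its own term and the sum of its children's best values. The routine then sets $B(I)\ed0$ at leaves, and
\[
B(I)\ed\max\{\mu(I),\,B(I_1)+B(I_2)\}
\]
at internal nodes. This observable quantity stands in for the bias.

\begin{Lemma}\label{lem:comp}
Under $\cQ$, for every node $I$ and tree partition $\barJ$ of $I$,
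\[
B(I)\le2\beta(I),\qquad \|\hatf_I-f\|_I\le\beta(\barJ)+3v(\barJ)+B(I).
\]
\end{Lemma}

\subsection{The $\SPLIT$ Routine}

We would like to split a node whose bias can pay for the cost, without spending the same bias again at each of its descendants. A parameter $\theta\in(0,1]$ records the fraction not yet spent. Let $\lambda\ed\alpha-2$.

\begin{quote}
$\SPLIT(I,\theta)$: If $I$ is a leaf or $\theta B(I)\le\lambda c(I)$, stop and output $\hatf_I$ on $I$. Otherwise call $\SPLIT(I_1,\theta')$ and $\SPLIT(I_2,\theta')$, where $\theta'\in(0,\theta)$ is given by
\begin{equation}\label{eq:pay}
(\theta-\theta')B(I)=\lambda c(I).
\end{equation}
\end{quote}
The estimate $\hatf$ is the output of $\SPLIT(\RR,1)$.

\begin{Lemma}\label{lem:split}
Under $\cQ$, every tree partition $\barJ$ of $\RR$ satisfies
\[
\|\hatf-f\|_1\le\frac{\alpha}{\alpha-2}\,\beta(\barJ)+(\alpha+1)\,v(\barJ).
\]
\end{Lemma}

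\section{Comparison}\label{sec:comp}

The table sets the two arguments side by side for $1\le d\le8$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
& $\SURF$, as stated in~\cite{surf} & $\SPLIT$\\ \hline
Ratio $r$ & $1.25$ to $1.999$ & $1.25$\\ \hline
Derivation of $r$ & separately for each degree & one Bernstein inequality\\ \hline
Constant $C$ & $\approx18.4\alpha+5.4$ & $14(\alpha+1)$\\ \hline
Partition selection & Lemmas 10--14 there & Lemmas~\ref{lem:comp} and~\ref{lem:split}\\ \hline
Time & $\cO(n\log^2n)$ & $\cO(n\log n)$\\ \hline
\end{tabular}
\end{center}

The essential difference is the parameter $\theta$. Each merge test of $\SURF$ ignores the ancestors of the tested interval, so one Cantor-like perturbation can prevent merging at $\Theta(\log n)$ scales. Proposition~\ref{prop:false} exploits this. The corresponding gap is in the proof of~\cite[Lemma~12]{surf}. Its recursion treats every interval in a partition witnessing a failed test as having failed its own test, although some of these intervals may have been merged.

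Two smaller changes also matter. The largest gap between consecutive samples has probability about $(\log n)/n$, so deviation bounds of order $\eps\sqrt{q_I}$ cannot hold simultaneously down to $q_I=1/n$. This is why our tree ends at $q_I\approx\eps^2$. Also, one binary expansion of $b-a$ need not cut $I_{a,b}$ into dyadic intervals, so Lemma~\ref{lem:tree} uses two.

\begin{thebibliography}{99}
\bibitem{adls} J.~Acharya, I.~Diakonikolas, J.~Li, and L.~Schmidt. Sample-optimal density estimation in nearly-linear time. \emph{SODA}, 2017.
\bibitem{arestov} V.~V. Arestov. On integral inequalities for trigonometric polynomials and their derivatives. \emph{Math. USSR-Izv.}, 18(1):1--17, 1982.
\bibitem{binev} P.~Binev. Tree approximation for $hp$-adaptivity. \emph{SIAM J. Numer. Anal.}, 56, 2018.
\bibitem{bd} P.~Binev and R.~DeVore. Fast computation in adaptive tree approximation. \emph{Numer. Math.}, 97, 2004.
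\bibitem{bfv} P.~Binev, F.~Fierro, and A.~Veeser. Near-best adaptive approximation on conforming meshes. arXiv:1912.13437.
\bibitem{chan14} S.-O. Chan, I.~Diakonikolas, R.~Servedio, and X.~Sun. Efficient density estimation via piecewise polynomial approximation. \emph{STOC}, 2014.
\bibitem{cl} S.~Compton and J.~Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
\bibitem{dev} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{gl} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39, 2011.
\bibitem{surf} Y.~Hao, A.~Jain, A.~Orlitsky, and V.~Ravindrakumar. SURF: A simple, universal, robust, fast distribution learning algorithm. \emph{NeurIPS}, 2020. arXiv:2002.09589.
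\bibitem{turf} Y.~Hao, A.~Jain, A.~Orlitsky, and V.~Ravindrakumar. TURF: A two-factor, universal, robust, fast distribution learning algorithm. \emph{ICML}, 2022. arXiv:2202.07172.
\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{tukey} J.~W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions---the continuous case. \emph{Ann. Math. Statist.}, 18, 1947.
\end{thebibliography}

\appendix

\section{Introduction}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Lemma~\ref{lem:conc}, $\cQ$ holds with probability at least $1-\delta$. Given $\barI\in\Delta$, take $\barJ$ from Lemma~\ref{lem:tree}. Its leaves have no bias, and its internal nodes are disjoint subintervals of members of $\barI$. Hence
\[
\beta(\barJ)\le(r+1)\sum_{I\in\barI}\inf_{h\in\cP_d}\|h-f\|_I,\qquad
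v(\barJ)\le4(2+\sqrt2)\,r\sum_{I\in\barI}\sqrt{\frac{(d+1)q_IL}{n}}.
\]
As $4(2+\sqrt2)<14$, Lemma~\ref{lem:split} gives the bound.

Sorting takes $\cO(n\log n)$ time, and the fits take $\cO(n)$ time per level of the tree. $\COMP$ takes constant time for each of the $\cO(n\log n)$ ancestor--descendant pairs, and $\SPLIT$ visits each node at most once.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
In the preceding proof, intervals of $\barI$ with $q_I=1/n$ contain no internal node, so their bias terms may be omitted. Given $g\in\cP_{t,d}$, cut $\RR$ at the samples adjacent to each breakpoint of $g$. This yields $\cO(t)$ intervals, so $\sum_I\sqrt{q_I}=\cO(\sqrt t)$. On each interval with $q_I>1/n$, $g$ is a single polynomial, so the remaining infima sum to at most $\|g-f\|_1$. Finally, taking $h=0$ in~\eqref{eq:rule} shows that always $\|\hatf\|_1\le r$. The failure of $\cQ$ thus adds at most $(r+1)/n$ to the expectation.
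\end{proof}

\section{Intervals and Partitions}

\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
If the root is a leaf, then $\eps\ge1$ and the claim is trivial. Otherwise the claim does not involve the root. Fix $I=I_{a,b}\ne\RR$, and write $q=q_I$ and $m=nq$.

Uniform spacings are exchangeable, so $f(I)$ is distributed as the $m$th smallest of $n-1$ uniform points in $[0,1]$. Adding one more uniform point shows that
\[
\Pr[f(I)\ge p]\le\Pr[\mathrm{Bin}(n,p)\le m],\qquad
\Pr[f(I)\le p]\le\Pr[\mathrm{Bin}(n,p)\ge m].
\]
For $p>q$ and $p<q$ respectively, the Chernoff bound makes these at most $e^{-n(p-q)^2/(2\max\{p,q\})}$. Thus for $x>0$,
\begin{equation}\label{eq:tail}
\Pr\big[|f(I)-q|\ge x\big]\le2\exp\Big(-\frac{nx^2}{2(q+x)}\Big).
\end{equation}

If $I$ is a leaf, then $q=u^2\eps^2$ with $1/\sqrt2<u\le1$. For $x=2\eps\sqrt q-q$, the fraction in~\eqref{eq:tail} equals $Lu(2-u)^2$. This is at least $L$, because $u(2-u)^2$ decreases on $[2/3,1]$. So the leaf fails with probability at most $2\delta/n$.

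If $I$ is bounded and internal, take $x=\eps\sqrt q\le q$. The fraction is again at least $n\eps^2/4=L$, so $|f(I)-q|\le\eps\sqrt q$ except with probability $2\delta/n$. Given the endpoints of $I$, its interior samples are distributed as $m-1$ independent draws from $f$ conditioned on $I$, with cell probabilities $p_j=f(J_j)/f(I)$. Let $s=\eps\sqrt{(2d+1)/q}$. Hoeffding's inequality, applied to each of the $2^k$ unions of cells, gives
\[
\Pr\Big[\sum_j|\hat p_j-p_j|>s\Big]\le2^ke^{-(m-1)s^2/2}
\overset{(a)}{\le}\exp\Big(\frac{27d+6}{7}L-\frac{31}{16}(2d+1)L\Big)\le e^{-L}=\frac\delta n,
\]
where $(a)$ uses $\log2\le L/7$ and $m\ge32$. Outside these two exceptional events,
\[
\sum_j|q\hat p_j-f(J_j)|\le qs+|q-f(I)|\le(\sqrt{2d+1}+1)\,\eps\sqrt q\le2\eps\sqrt{(d+1)q}.
\]
A union bound over the fewer than $n/8$ nodes completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}
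\begin{proof}
For $I_{a,b}\in\barI$, let $z$ be the integer in $[a,b]$ divisible by the highest power of $2$, with $z=0$ if $a=0$. If $z>0$, both $z-a$ and $b-z$ are smaller than that power. Laying out their binary expansions away from $z$, largest terms first, therefore cuts $I_{a,b}$ into dyadic intervals.

In a binary expansion, each term $m$ exceeds the sum $s$ of the smaller terms, so $\sqrt m\le(\sqrt2+1)(\sqrt{s+m}-\sqrt s)$. By telescoping, the square roots of the terms in the two expansions sum to at most
\[
(\sqrt2+1)\big(\sqrt{z-a}+\sqrt{b-z}\big)\le(2+\sqrt2)\sqrt{b-a}.
\]
Do this for every member of $\barI$. Whenever a leaf has been subdivided, replace its parts by the leaf itself. The result is a tree partition, and the sum of square roots does not increase.
\end{proof}

\section{The Fitting Routine}

\subsection{Proof of Lemma~\ref{lem:rule}}
\begin{proof}
We use Zygmund's $\ell_1$ form of Bernstein's inequality (see~\cite{arestov}): a trigonometric polynomial $T$ of degree at most $N$ satisfies $\int_{-\pi}^\pi|T'|\le N\int_{-\pi}^\pi|T|$.

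Let $t_j=j\pi/k$ and $J_j=[\cos t_j,\cos t_{j-1}]$. Let $\psi_j$ be the probability density $k/(\pi\sqrt{1-x^2})$ on $J_j$. For $h\in\cP_d$, the function $T(t)=h(\cos t)\sin t$ is an odd trigonometric polynomial of degree at most $d+1$. With $T_j$ its mean on $[t_{j-1},t_j]$,
\[
\Big\|h-\sum_jh(J_j)\psi_j\Big\|_1
\overset{(a)}{=}\sum_j\int_{t_{j-1}}^{t_j}|T-T_j|
\overset{(b)}{\le}\frac{\pi}{2k}\int_0^\pi|T'|
\overset{(c)}{\le}\frac{\pi}{30}\|h\|_1.
\]
Here $(a)$ substitutes $x=\cos t$. Step $(b)$ holds since on an interval of length $\ell$, the $\ell_1$ distance from $T$ to its mean is at most $\ell^{-1}\iint|T(s)-T(t)|\le(\ell/2)\int|T'|$. Step $(c)$ is Bernstein's inequality, as $|T|$ and $|T'|$ are even and $\int_0^\pi|T|=\|h\|_1$.

To keep the output piecewise polynomial, fix step-function probability densities $\phi_j$ on $J_j$ with $\|\phi_j-\psi_j\|_1\le1/200$. They depend only on $d$. Let $Rh\ed h-\sum_jh(J_j)\phi_j$. Since $\pi/30+1/200<1/9$,
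\[
9\|Rh\|_1\le\|h\|_1\le\|Rh\|_1+\sum_j|h(J_j)|,\qquad\text{so}\qquad
\|Rh\|_1\le\frac18\sum_j|h(J_j)|.
\]
Given $y$, find $g\in\cP_d$ minimizing $\sum_j|y_j-g(J_j)|$, a linear program of constant size. Output $A(y)\ed Rg+\sum_jy_j\phi_j$. For any $h\in\cP_d$,
\[
A(y)-h=R(g-h)+\sum_j\big(y_j-h(J_j)\big)\phi_j.
\]
The choice of $g$ gives $\sum_j|(g-h)(J_j)|\le2\sum_j|y_j-h(J_j)|$, so~\eqref{eq:rule} holds with $r=2/8+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
On a leaf, the error is $f(I)\le v(I)$. On an unbounded internal node, the only integrable polynomial is $0$, so the error equals $\inf_h\|h-f\|_I\le\beta(I)$. On a bounded internal node, \eqref{eq:rule} gives, for every $h\in\cP_d$,
\[
\|\hatf_I-f\|_I\le\|h-f\|_I+r\sum_j|f(J_j)-h(J_j)|+r\sum_j|q_I\hat p_j-f(J_j)|
\le(r+1)\|h-f\|_I+v(I).\qedhere
\]
\end{proof}

\section{The Compare and Split Routines}

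\subsection{Proof of Lemma~\ref{lem:comp}}
\begin{proof}
By Lemma~\ref{lem:local} and the triangle inequality, every tree partition $\barJ$ of $I$ satisfies
\[
\sum_{J\in\barJ}\|\hatf_J-\hatf_I\|_J\le\beta(\barJ)+v(\barJ)+\beta(I)+v(I)\le2\beta(I)+2v(\barJ).
\]
Thus $\mu\le2\beta$, and $B\le2\beta$ follows from~\eqref{eq:add}, working up from the leaves. Also, since $\mu\le B$,
\[
\|\hatf_I-f\|_I\le\sum_{J\in\barJ}\big(\|\hatf_J-f\|_J+\|\hatf_J-\hatf_I\|_J\big)
\le\beta(\barJ)+3v(\barJ)+B(I).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
Let $E(I,\theta)$ be the $\ell_1$ error on $I$ of the output of $\SPLIT(I,\theta)$. We prove two bounds, each by induction from the leaves. The first is
\begin{equation}\label{eq:one}
E(I,\theta)\le\Big(1+\frac{2\theta}{\lambda}\Big)\beta(I)+v(I).
\end{equation}
If the call stops, this follows from Lemma~\ref{lem:local}. If it splits, induction and~\eqref{eq:add} give
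\[
E(I,\theta)\le\Big(1+\frac{2\theta'}{\lambda}\Big)\beta(I)+v(I)+c(I),
\]
and $c(I)\le2(\theta-\theta')\beta(I)/\lambda$ by~\eqref{eq:pay} and Lemma~\ref{lem:comp}. This proves~\eqref{eq:one}.

The second bound states that for every tree partition $\barJ$ of $I$,
\begin{equation}\label{eq:two}
E(I,\theta)\le\Big(1+\frac2\lambda\Big)\beta(\barJ)+(\lambda+3)v(\barJ)+\Big[(1-\theta)B(I)-\lambda v(I)\Big].
\end{equation}
For $\barJ=\{I\}$ it follows from~\eqref{eq:one}, as $B\ge0$. Otherwise $I$ is internal, and $\barJ$ consists of tree partitions of $I_1$ and $I_2$. If the call stops, then
\[
\theta B(I)\le\lambda c(I)\le\lambda\big(v(\barJ)-v(I)\big),
\]
and~\eqref{eq:two} follows from Lemma~\ref{lem:comp}. If it splits, add the bounds~\eqref{eq:two} for the two children. Since $B(I_1)+B(I_2)\le B(I)$, their brackets sum to at most
\[
(1-\theta')B(I)-\lambda\big(v(I)+c(I)\big)=(1-\theta)B(I)-\lambda v(I),
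\]
where the equality is~\eqref{eq:pay}. This proves~\eqref{eq:two}.

For $I=\RR$ and $\theta=1$ the bracket is negative, and substituting $\lambda=\alpha-2$ gives the lemma.
\end{proof}

\section{The Original Merging Rule}

For $d=0$, $\SURF$ uses $\hatf_I=q_I/|I|$, where $|I|$ is the length of $I$. Unbounded intervals are not treated in~\cite{surf}, so we clip the end intervals to the support $[0,1]$. The algorithm starts with the $n$ intervals $I_{a,a+1}$ and processes the dyadic intervals from the bottom up. It merges the current parts of $I$ exactly when
\begin{equation}\label{eq:test}
\sum_{J\in\barJ}\|\hatf_J-\hatf_I\|_J\le\gamma\sum_{J\in\barJ}\sqrt{q_J},\qquad\gamma\ed\alpha\sqrt{5L/n},
\end{equation}
for every dyadic partition $\barJ$ of $I$ that equals or coarsens the current one. This is the test used in the proofs of~\cite{surf}. The description of the algorithm can also be read as replacing $q_J$ by $q_J/q_I$ on the right side. We treat both readings.

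\subsection{Proof of Proposition~\ref{prop:false}}
\begin{proof}
\emph{The density.} Let $G\subset[0,1)$ consist of the points whose binary digits in positions $2K+1,2K+3,\ldots,4K-1$ are zero. On $[0,1]$, define
\[
g\ed2^K\mathbf 1_G,\qquad f\ed1-\eta+\eta g,\qquad\text{where }\ \eta\ed2^{K+2}\gamma=\Theta(\sqrt K\,2^{-5K}).
\]
Call a dyadic interval $I=I_{a,b}$ \emph{marked} if $q_I=4^{-K-j}$ for some $0\le j<K$ and $[a/n,b/n)$ meets $G$. There are $4^K2^j$ marked intervals for each $j$. For each of them, $g$ gives $[a/n,b/n)$ mass $2^{-K}\sqrt{q_I}$, all in its left half.

By~\eqref{eq:tail} and $n\gamma^2\ge20\log n$, with probability $1-o(1)$ we have $|f(I_{0,a})-a/n|\le\gamma$ for all $a$, and $|f(J)-q_J|\le\gamma\sqrt{q_J}$ for both halves $J$ of every marked interval. Assume these bounds. Since $\|f-1\|_{[0,1]}\le2\eta$, cutting at the two extreme samples shows that the right side of~\eqref{eq:main} is $\cO(\eta)$.

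\emph{No interval containing a marked one is merged.} The distribution function of $f$ is within $\eta$ of the identity on $[0,1]$, so $|X_{(a)}-a/n|\le2\eta=o(2^{-4K})$. Let $I$ be marked, with $q=q_I$, left half $I_1$, and right half $I_2$. Uniformly in $I$, both halves have length $(1+o(1))q/2$. As $g\le2^K$, also $g(I_1)-g(I_2)=(1+o(1))2^{-K}\sqrt q$. Therefore
\[
(1-\eta)(|I_2|-|I_1|)=\eta\big(g(I_1)-g(I_2)\big)+f(I_2)-f(I_1)\ge(4-\sqrt2-o(1))\,\gamma\sqrt q.
\]
Since $4-\sqrt2>\sqrt2$, for large $K$ and every constant $z$,
\begin{equation}\label{eq:witness}
\|\hatf_{I_1}-z\|_{I_1}+\|\hatf_{I_2}-z\|_{I_2}\ge|I_1|(\hatf_{I_1}-\hatf_{I_2})
=\frac{q\,(|I_2|-|I_1|)}{2|I_2|}>\gamma\big(\sqrt{q_{I_1}}+\sqrt{q_{I_2}}\big).
\end{equation}
Any dyadic $U$ that contains a marked interval is tiled by marked intervals: either $q_U\ge4^{-K}$, or $U$ is marked, or both its halves are. By induction from the bottom, the halves of these tiles form an admissible partition in the test for $U$. Summing~\eqref{eq:witness} with $z=\hatf_U$ shows that the test fails.

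\emph{The errors accumulate.} It follows that the right half $J$ of each marked interval is a union of output intervals, so $\hatf(J)=q_J$. These right halves contain no marked interval and hence are pairwise disjoint. Summing over them,
\[
\|\hatf-f\|_1\ge\sum_J|f(J)-q_J|,\qquad S\ed\sum_J\sqrt{q_J}=K2^K/\sqrt2.
\]
Unconditionally, $f(J)$ has a log-concave Beta density with variance $q_J(1-q_J)/(n+1)\ge q_J/(4n)$. A log-concave density with variance $\sigma^2$ is at most $1/\sigma$~\cite[Lemma~5.5]{lv}. Hence
\[
\Pr\Big[|f(J)-q_J|\le K^{-1/4}\sqrt{q_J/n}\Big]\le4K^{-1/4}.
\]
By Markov's inequality, with probability at least $1-8K^{-1/4}$ the intervals with such a small error account for at most half of $S$. So with probability $1-o(1)$,
\[
\|\hatf-f\|_1\ge\frac{K^{-1/4}S}{2\sqrt n}=\Omega(K^{1/4}\eta),
\]
which proves the proposition for the test~\eqref{eq:test}.

\emph{The other reading.} With $q_J/q_I$ in place of $q_J$, the right side of~\eqref{eq:test} is at least $\gamma$, while the left side is at most $2q_I$. Every dyadic interval with $q_I\le\gamma/2$ is then merged, so the output has $\cO(\sqrt n)$ constant pieces. Let $f$ alternate between $1/2$ and $3/2$ on $n^{3/4}$ equal subintervals of $[0,1]$. The error is then at least $1/2-o(1)$. With probability $1-o(1)$, every gap between consecutive samples has probability $\cO((\log n)/n)$. Cutting at the samples adjacent to each jump of $f$ thus makes the right side of~\eqref{eq:main} equal to $o(1)$.
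\end{proof}

\end{document}
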